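# Optimizing F-Measures: The Exact Price of a Fixed Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

F-measures can be optimized with a fixed classifier that labels each instance separately, as in empirical utility maximization (EUM), or by labeling the test set jointly, as in the decision-theoretic approach (DTA). Ye et al. (2012) showed that the two agree asymptotically and left small test sets open. We determine what fraction of the optimal expected $F_\beta$ a fixed classifier can guarantee on i.i.d. data. For $\beta\le1$, we give this fraction exactly as a function of the expected number of positives. A quantile threshold attains it, while the EUM-optimal classifier has a strictly smaller guarantee, which we also determine. One half can always be guaranteed if and only if $\beta\le1$. Having many positives does not close the gap: for a class of prior $\pi$, the test size must be much larger than $\pi^{-2}$, and we find the exact limiting curve. Finally, if each prediction may read a fraction $\gamma$ of the test set, the best guarantee tends to $1/(2-\gamma)$ as the number of positives grows.

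## 1. Introduction

F-measures are mostly used when the class of interest is rare. A test set may then contain only a few positives, and fewer still that can be recognized with confidence. The best achievable score can be small, so it matters what proportion of that score a method obtains.

Ye et al. (2012) compared two approaches to optimizing F-measures. EUM aims at the instance classifier with the highest population F-measure, which thresholds the conditional probability of the positive class. DTA, due to Lewis (1995), sees all the test instances and chooses the labeling with the highest expected F-measure. For a fixed distribution, and under a condition on ties, Ye et al. proved that the two have the same performance in the limit. Their experiments favored DTA for rare classes, and they asked for an analysis covering small numbers of instances.

Later bounds are additive. Dembczyński et al. (2017) bounded the difference on $n$ test instances by order $n^{-1/2}$, up to logarithms, for a broad family of metrics. Kotłowski et al. (2026) showed that the DTA optimum is at most the population optimum for concave metrics. For linear-fractional metrics, they gave an online rule that approaches the DTA optimum at rate $n^{-1/2}$. For F-measures, the constants in these rates grow as the class becomes rare, and the bounds can exceed the scores being compared. On the negative side, Dai & Li (2023) showed that fixed thresholds are suboptimal for independent labels, and Waegeman et al. (2014) bounded the worst-case regret of thresholding from below for dependent labels. These works do not determine the fraction of the DTA optimum that thresholding retains.

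Such a guarantee is a prophet inequality (Samuel-Cahn, 1984). The closest one we know is that of Goyal et al. (2023), who showed that a fixed threshold earns half of the optimal revenue under multinomial logit choice. Their objective includes the expected F-measure with the number of positives in the denominator replaced by a known constant. In the actual F-measure, that number is random, unobserved and correlated with the predictions. We show that this difference can make the guarantee of one half false. We borrow three ideas from this literature: splitting a value into a threshold and an excess, examples with one rare large value, and thresholding at a quantile (see Ehsani et al., 2018).

Our contributions are as follows. In Section 2, we find the exact worst-case ratios of the best instance classifier and of the EUM-optimal classifier for all $\beta\le1$. We show that $\beta=1$ is the largest value for which one half can be guaranteed. We also find the test size at which asymptotic equivalence sets in. In Section 3, we give an algorithm that interpolates between EUM and DTA by reading part of the test set, together with a matching impossibility result. Section 4 gives numerical examples.

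## 2. Theoretical Analysis

The test set consists of $n$ i.i.d. pairs $(x_i,y_i)$ from a known distribution $P$, with $y_i\in\{0,1\}$. We write
$$b=\beta^2,\qquad \pi=P(Y=1)>0,\qquad m=n\pi,\qquad p_i=P(1|x_i),$$
where $\beta\in(0,\infty)$ is fixed. A prediction $\mathbf s\in\{0,1\}^n$ has score
$$F_\beta(\mathbf s,\mathbf y)=\frac{(1+b)\sum_i s_iy_i}{b\sum_i y_i+\sum_i s_i},$$
with $0/0=0$. A *set classifier* maps $\mathbf x$ to $\mathbf s$, possibly at random. Let $u(\mathbf s)=\mathrm E F_\beta(\mathbf s,\mathbf y)/(1+b)$, and let $u^*$ be the maximum of $u$, which DTA attains. The *ratio* of $\mathbf s$ is $u(\mathbf s)/u^*$.

An *instance classifier* $\theta$ labels each $x_i$ positive independently with probability $\theta(x_i)$. For such a classifier, put
$$q=P(s_1=1),\qquad p_{11}=P(s_1=y_1=1),\qquad \lambda=nq.$$
It is *EUM-optimal* if it maximizes the population score $(1+b)p_{11}/(b\pi+q)$. It is a *threshold classifier at $t$* if, almost surely, $\theta(x)=1$ when $P(1|x)>t$ and $\theta(x)=0$ when $P(1|x)<t$. Ties may be broken at random, so every $q\in[0,1]$ is attained by a threshold classifier.

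We study the quantities
$$\rho(n,\pi)=\inf_{P:\,P(Y=1)=\pi}\ \sup_\theta\frac{u(\theta)}{u^*},\qquad \rho^*(m)=\inf_{n\ge m}\rho(n,m/n).$$
Since $\theta$ may depend on $P$ and $n$, upper bounds on these quantities apply to every method of learning an instance classifier, whatever the amount of training data. Proofs are in the appendix.

### 2.1. Comparing Thresholds with Optimal Predictions

Let $N_z$ denote a Poisson variable with mean $z$. Define
$$g(\lambda)=\mathrm E\frac1{1+b+bN_m+N_\lambda},\qquad H=\frac1{g(0)},$$
where the two Poisson variables are independent. Define $g_n$ and $H_n=1/g_n(0)$ in the same way, using $\mathrm{Bin}(n-1,m/n)$ and $\mathrm{Bin}(n-1,\lambda/n)$ in place of $N_m$ and $N_\lambda$. Let $R(t)=n\,\mathrm E(p_1-t)_+$.

**Lemma 1.** *For every $\beta$ and every $t\in[0,1]$:*

*(a) $bm<H_n\le H\le bm+1+b$.*

*(b) $u^*\le t+R(t)/H_n$.*

*(c) Every threshold classifier $\theta$ at $t$ has $u(\theta)\ge (R(t)+t\lambda)\,g_n(\lambda)$.*

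If the number of positives were constant, Jensen's inequality would give $g_n(\lambda)\ge1/(H_n+\lambda)$. For $\beta\le1$, log-concavity gives the same conclusion.

**Lemma 2.** *If $\beta\le1$, then $g_n(\lambda)\ge1/(H_n+\lambda)$ for $0\le\lambda\le n$, and $g(\lambda)>1/(H+\lambda)$ for $\lambda>0$.*

### 2.2. The Best Instance Classifier

A *quantile classifier* is a threshold classifier with $q=\min\{1,H_n/n\}$.

**Theorem 3.** *Let $\beta\le1$. For every $m>0$,*
$$\rho^*(m)=H\,g(H)>\tfrac12 .$$
*A quantile classifier has at least this ratio for every $n$ and $P$ with $n\pi=m$.*

For $F_1$, put $\varphi(z)=(z-1+e^{-z})/z^2$. Then $g(\lambda)=\varphi(m+\lambda)$, so
$$\rho^*(m)=\frac{\varphi\big(m+1/\varphi(m)\big)}{\varphi(m)}. \tag{1}$$
This tends to $(1+e^{-2})/2$ as $m\to0$ and to $1/2$ as $m\to\infty$. As $\beta\to0$, Theorem 3 gives $1-1/e$, the constant for a single threshold in the classical i.i.d. prophet inequality.

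The restriction on $\beta$ is necessary.

**Theorem 4.** *Let $\beta>1$. Then $\rho^*(m)<1/2$ for all sufficiently large $m$. A quantile classifier still has ratio at least $3/7$ for every $n$ and $P$.*

Thus instance classifiers can always secure half of the DTA optimum if and only if $\beta\le1$.

### 2.3. EUM-Optimal Classifiers

The classifier that is best on the population does not achieve the guarantee of Theorem 3.

**Theorem 5.** *Let $\beta\le1$.*

*(a) For $c>0$, every maximizer of $np_{11}/(c+nq)$ has ratio at least $\min\{c,H_n\}/(c+H_n)$.*

*(b) The infimum of the ratio of an EUM-optimal classifier, over all $n$ and $P$ with $n\pi=m$, is*
$$\frac{bm}{bm+H}<\frac12 .$$

The value in (b) tends to zero with $m$. For very rare classes, DTA can therefore beat EUM by an unbounded factor even when both know $P$. By Theorem 3, a different threshold reduces this factor to less than two.

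### 2.4. The Onset of Asymptotic Equivalence

For large $m$, the number of positives can be replaced by its mean with a small *relative* error. Put $B=bm$ and $K=\sum_i s_i$, and define
$$\tilde u(\mathbf s)=\mathrm E\frac{\sum_i s_ip_i}{K+B},\qquad \tilde u^*=\max_{\mathbf s}\tilde u(\mathbf s).$$

**Lemma 6.** *For every $\beta$, every $n$ and $P$ with $m\ge1$, and every set classifier $\mathbf s$,*
$$\left|\frac{u(\mathbf s)}{u^*}-\frac{\tilde u(\mathbf s)}{\tilde u^*}\right|\le\frac{24(1+1/b)}{\sqrt m}.$$

Let $\omega(z)=\max_jP(N_z=j)$, with $\omega(0)=1$ and $\omega(\infty)=0$.

**Theorem 7.** *Fix any $\beta$. If $n\pi\to\infty$ and $bn\pi^2\to\zeta\in[0,\infty]$, then*
$$\rho(n,\pi)\to\frac1{1+\omega(\zeta)}.$$
*The worst-case ratio of EUM-optimal classifiers has the same limit.*

So, with many positives, the equivalence of Ye et al. holds in ratio, uniformly over distributions, exactly when $n\pi^2\to\infty$. Throughout the range $\pi^{-1}\ll n\ll\pi^{-2}$, DTA can be asymptotically twice as good as every instance classifier.

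## 3. Algorithms

We first discuss two ways of setting a fixed threshold, and then let the threshold depend on part of the test set.

### 3.1. Fixed Thresholds

A quantile classifier needs only $n$, $\pi$, a score that ranks instances in the same way as $P(1|x)$, and the distribution of that score on unlabeled data. It needs no calibrated probabilities. It is a population version of proportional assignment in text categorization (Yang, 2001), and Theorem 3 identifies a minimax-optimal proportion. For $F_1$, it predicts between $m$ and $m+2$ positives on average.

A quantile classifier need not be asymptotically optimal for a fixed $P$. An alternative is to take $c=H_n$ in Theorem 5(a). EUM corresponds to $c=bm$, so this adds at most $1+b$ to the denominator of the EUM objective. For $\beta\le1$, the resulting classifier has ratio at least $1/2$ at every test size. Its population score is at least $bm/H_n$ times the optimum, and this factor tends to one as $m\to\infty$.

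### 3.2. Reading Part of the Test Set

A set classifier is *$k$-local* if each label $s_i$ is computed by reading $x_i$ and at most $k$ other test instances. These may be chosen adaptively, and differently for each $i$. All labels may share a random seed. This includes any method that processes the test set separately in fixed batches of size at most $k+1$.

**Algorithm 1.** Thresholding after reading $k$ instances

1. Compute $p_1,\dots,p_k$.
2. Find the unique $\tau\in[0,1]$ satisfying
$$B\tau=\sum_{i\le k}(p_i-\tau)_++(1-k/n)R(\tau). \tag{2}$$
3. For $1\le i\le n$, set $s_i=\mathrm I(p_i>\tau)$.

For $k=0$, this is an EUM-optimal classifier. For $k=n$, it maximizes $\tilde u$.

**Theorem 8.** *Fix any $\beta$, and let $C=25(1+1/b)$.*

*(a) For all $n$, $P$ and $0\le k\le n$, Algorithm 1 has ratio at least*
$$\frac1{2-k/n}-\frac C{\sqrt m}.$$

*(b) For all $m>0$ and $\gamma\in[0,1]$, there are two-point distributions $P_n$ with $n\pi=m$ on which every $\lfloor\gamma n\rfloor$-local classifier has ratio at most*
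$$\frac1{2-\gamma}+\frac C{\sqrt m}+o(1)\qquad(n\to\infty).$$

To guarantee any constant above one half, a classifier must therefore be able to read a constant fraction of the test set for a single prediction.

## 4. Examples

Table 1 evaluates eq. 1 and Theorem 5(b). Table 2 evaluates Theorem 7.

*Table 1. Exact worst-case ratios for $F_1$, rounded.*

| $m$ | $\to0$ | 0.1 | 1 | 5 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Best instance classifier | 0.568 | 0.564 | 0.539 | 0.506 | 0.5003 | 0.5 |
| EUM-optimal classifier | 0 | 0.046 | 0.269 | 0.445 | 0.487 | 0.5 |

*Table 2. Limiting worst-case ratios with many positives.*

| $\beta^2n\pi^2$ | 0 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| Ratio | 0.5 | 0.525 | 0.731 | 0.889 | 0.962 |

The hard distributions have one very rare instance that is certainly positive, while the other instances are uninformative. When the rare instance appears, it is best to predict it alone. Otherwise it is best to predict everything positive. An instance classifier cannot do both.

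The scores in the extremal examples tend to zero, but a large gap also occurs at moderate scores. The following example uses the test size and prior of the rare-class experiment of Ye et al. (2012, Table 2).

**Proposition 9.** *Let $n=100$. Suppose $P(1|X)=1$ with probability $1/400$, and $P(1|X)=1/21$ otherwise, so that $\pi=0.05$. Every instance classifier has expected $F_1$ at most $2/21<0.096$, while DTA has expected $F_1$ greater than $0.147$.*

## 5. Conclusion

We determined how far the asymptotic equivalence of EUM and DTA extends to rare classes and finite test sets. For $\beta\le1$, a well-chosen threshold always retains more than half of the DTA optimum, and we found the exact fraction. With many positives, closing the gap in the worst case requires either $n\gg\pi^{-2}$ or access to almost the whole test set.

Several questions remain. For $\beta>1$, we have shown only that $\inf_m\rho^*(m)$ lies in $[3/7,1/2)$. We have not determined the ratios under the convention $0/0=1$, which changes expected scores by at most $e^{-m}$. It would also be useful to know how much training data is needed to realize these guarantees.

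## Appendix. Proofs

Let $M=\sum_jy_j$ and $M_i=M-y_i$. Given $\mathbf x$, the label $y_i$ is independent of $\mathbf s$ and of the other labels. Hence
$$u(\mathbf s)=\sum_i\mathrm E\frac{s_ip_i}{K+b+bM_i}. \tag{3}$$
For $v\in[0,1]$, write $\bar v=1-(1-v)^b$. Since $1/(1+z)=\int_0^1(1-v)^z\,dv$, an instance classifier satisfies
$$u(\theta)=np_{11}\int_0^1(1-v)^b\,(1-qv-\pi\bar v+p_{11}v\bar v)^{n-1}\,dv. \tag{4}$$
Put $w_n(v)=(1-v)^b(1-\pi\bar v)^{n-1}$ and $w(v)=(1-v)^be^{-m\bar v}$. Both decrease from $1$ to $0$, and the same identity gives
$$g_n(\lambda)=\int_0^1w_n(v)(1-\lambda v/n)^{n-1}dv,\qquad g(\lambda)=\int_0^1w(v)e^{-\lambda v}dv .$$
In particular, $\lambda g(\lambda)\to1$ as $\lambda\to\infty$. We also write
$$\ell(v)=-\frac{w'(v)}{w(v)}=\frac b{1-v}+bm(1-v)^{b-1}.$$

We use two standard facts.

*Crossing.* Suppose $\phi$ is integrable, nonnegative to the left of $v_0$, and nonpositive to its right. If $\psi$ is bounded and nonincreasing, then $\int\phi\psi\ge\psi(v_0)\int\phi$. Indeed, $\phi\cdot(\psi-\psi(v_0))\ge0$.

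*Convex order.* If $W$ is a sum of independent $[0,1]$-valued variables with $\mathrm EW=z$, then $\mathrm E\phi(W)\le\mathrm E\phi(N_z)$ for convex $\phi$. This follows by replacing each summand with a Bernoulli variable, and then with a Poisson variable, of the same mean.

**Proof of Lemma 1.** (a) We have
$$\frac m{H_n}=\mathrm E\frac M{1+bM},\qquad \frac mH=\mathrm E\frac{N_m}{1+bN_m}.$$
The function $z/(1+bz)$ is concave and less than $1/b$. Convex order thus gives $bm<H_n\le H$. The last inequality is Jensen's.

(b) In eq. 3, use $p_i\le t+(p_i-t)_+$. The terms with $t$ sum to at most $t$. For the others, $s_i=1$ implies $K\ge1$, and $p_i$ is independent of $M_i$. They therefore sum to at most $R(t)/H_n$.

(c) A threshold classifier has $np_{11}=R(t)+t\lambda$. Also, $p_{11}-q\pi=\mathrm E[(s_1-q)(p_1-t)]\ge0$. So the base of the $(n-1)$th power in eq. 4 is at least $(1-qv)(1-\pi\bar v)$. ∎

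**Proof of Lemma 2.** For $b\le1$, the function $(1-v)^b$ is concave, so $w$ is log-concave. As $w(0)=1$, this gives $w(v+v')\le w(v)w(v')$. Let $G(v)=H\int_v^1w$, so that $G(0)=1$. For $0<v<1$,
$$G(v)\le w(v)\,H\int_0^{1-v}w<w(v).$$
Integrating the derivative of $e^{-\lambda v}G(v)$ gives an identity valid for every $b$:
$$1-(H+\lambda)g(\lambda)=\lambda\int_0^1e^{-\lambda v}\,(G-w)\,dv. \tag{5}$$
This proves the claim for $g$.

Likewise, $w_n$ is log-concave, so $G_n(v)=H_n\int_v^1w_n\le w_n(v)$. With $q=\lambda/n$, integrating the derivative of $(1-qv)^nG_n(v)$ gives
$$1=\lambda\int_0^1(1-qv)^{n-1}G_n\,dv+H_n\int_0^1(1-qv)^nw_n\,dv\le(\lambda+H_n)g_n(\lambda).\qquad∎$$

Our negative results use the following family $Q(a,d)$, where $a>0$ and $d\ge0$.

| Instance $x$ | $P(x)$ | $P(1\mid x)$ |
|---|---|---|
| $\star$ | $a\epsilon/n$ | $1$ |
| $\diamond$ | $1/n$ | $(1+d)\epsilon$ |
| $\circ$ | the remaining mass | $\epsilon$ |

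Here $\epsilon\in[m/(n+a+d),\,m/n]$ solves $\epsilon(n+a+d-a\epsilon)=m$, which makes $n\pi=m$. Such an $\epsilon$ exists by continuity. In each use below, the table defines a distribution for all large $n$. When $d=0$, we identify $\diamond$ with $\circ$.

**Lemma 10.** *Fix $m$, $a$ and $d$, and let $n\to\infty$. Under $Q(a,d)$:*

*(a) $\limsup_n\sup_\theta u(\theta)/\epsilon\le\sup_{\lambda\ge0}\,(a+\lambda+d\min\{1,\lambda\})\,g(\lambda)$.*

*(b) $\liminf_n u^*/\epsilon\ge1+a/H$, and the inequality is strict if $d>0$.*

**Proof.** (a) Take any sequence of classifiers, and pass to a subsequence on which $\lambda_n\to\lambda\in[0,\infty]$. We have
$$np_{11}\le\epsilon\,(a+\lambda_n+d\min\{1,\lambda_n\}).$$
If $\lambda<\infty$, then $np_{11}\to0$, and the integral in eq. 4 tends to $g(\lambda)$ by bounded convergence.

If $\lambda=\infty$, bound that integral by $\int_0^1(1-qv)^{n-1}dv\le1/\lambda_n$. Then $\limsup u(\theta)/\epsilon\le1$. The supremum in the statement is at least $1$, because $\lambda g(\lambda)\to1$.

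(b) If there is exactly one $\star$, predict it alone. By eq. 3, this event contributes at least $a\epsilon(1/H_n-a\epsilon)\ge\epsilon(a/H-o(1))$.

With probability $1-o(1)$ there is no $\star$, and then $\mathrm E[M_i\mid\mathbf x]\le(1+d)m$. By Jensen's inequality, predicting everything positive has conditional value at least
$$\frac{n\epsilon}{n+b+b(1+d)m}=(1-o(1))\epsilon .$$
This proves the weak inequality.

If $d>0$, fix $j$ so large that $(1+d)j/(j+b+b(1+d)m)>1$. When there is no $\star$ and there are exactly $j$ copies of $\diamond$, predict only those copies. This event has probability tending to $P(N_1=j)>0$, so the limit increases strictly. ∎

**Proof of Theorem 3.** Lemma 2 gives $Hg(H)>1/2$.

*The guarantee.* Let $\theta$ be a quantile classifier. Apply Lemma 1(b,c) at its threshold, taking $t=0$ if $H_n>n$. For every $\beta$, this gives
$$u(\theta)/u^*\ge H_n\,g_n(\min\{n,H_n\}). \tag{6}$$
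Define three nonincreasing probability densities on $[0,\infty)$:
$$f_n(r)=w_n(r/H_n)\,\mathrm I(r<H_n),\qquad f(r)=w(r/H)\,\mathrm I(r<H),$$
$$e_n(r)=(1-r/n)^{n-1}\,\mathrm I(r<n).$$
Substituting $r=H_nv$ shows that the right side of eq. 6 is at least $\int f_ne_n$. We claim that
$$\int f_n(r)e_n(r)\,dr\ \ge\ \int f_n(r)e^{-r}dr\ \ge\ \int f(r)e^{-r}dr=Hg(H).$$
By the crossing fact, it suffices to show that each of $e_n(r)-e^{-r}$ and $f_n(r)-f(r)$ is first nonnegative and then nonpositive.

For the first difference, $\log(e_n(r)e^{r})$ is concave on $[0,n)$ and vanishes at $0$. The set where it is nonnegative is therefore an initial interval.

For the second, let $r<H_n$, and put $c=H_n/H\le1$ and $z=(1-r/H_n)^b$. Then
$$\log\frac{f_n(r)}{f(r)}=-b\log\big(c+(1-c)z^{-1/b}\big)+(n-1)\log(1-\pi+\pi z)+m-m\big(1-c+cz^{1/b}\big)^b.$$
Each term is concave in $z$. For the first term, this holds because sums of log-convex functions are log-convex. For the last, $(1-c+cz^{1/b})^b$ is the $(1/b)$-norm of $((1-c)^b,c^bz)$, and $1/b\ge1$. The sum vanishes at $z=1$, so it is nonnegative exactly on an interval containing $z=1$. This is an initial interval in $r$, which proves the claim.

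*Tightness.* Integration by parts gives
$$\frac{d}{d\lambda}\big[(a+\lambda)g(\lambda)\big]=\int_0^1(\ell(v)-a)\,v\,w(v)\,e^{-\lambda v}dv .$$
Choose $a$ so that this vanishes at $\lambda=H$. Then $a$ is a weighted average of $\ell$, so $a>0$.

For $b\le1$, the function $\ell$ is increasing. Apply the crossing fact to $\phi=(a-\ell)vwe^{-Hv}$, whose integral is zero, with $\psi=e^{-(\lambda-H)v}$ for $\lambda>H$ and its negative for $\lambda<H$. The derivative is nonnegative for $\lambda<H$ and nonpositive for $\lambda>H$. So $(a+\lambda)g(\lambda)$ is maximized at $\lambda=H$. Lemma 10 with $d=0$ now gives
$$\rho^*(m)\le\frac{(a+H)g(H)}{1+a/H}=Hg(H).\qquad∎$$

**Proof of Theorem 4.** *The guarantee.* Let $Z=1+M_1$ and $D=1+bZ$. By eq. 6 and Jensen's inequality, the ratio is at least
$$\frac{H_n}{H_n+\mathrm ED}=\frac1{1+\mathrm ED\cdot\mathrm E[1/D]}.$$
Now $D/\mathrm ED$ is a convex combination of $1$ and $Z/\mathrm EZ$. By convexity of $1/x$, it suffices to prove $\mathrm EZ\cdot\mathrm E[1/Z]\le4/3$.

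This is trivial for $n=1$. Otherwise let $\mu=(n-1)\pi$. Then $\mathrm EZ=1+\mu$ and
$$\mathrm E[1/Z]=\int_0^1(1-\pi v)^{n-1}dv\le\frac{1-e^{-\mu}}\mu .$$
So it suffices that $(3-\mu)e^\mu\le3+3\mu$. For $\mu\le2$, this follows from the power series bound $(3-\mu)e^\mu\le3+2\mu+\mu^2/2$. For $\mu\ge2$, the left side is at most $e^2<9$.

*The counterexample.* Let $\Delta=G-w$, and now let $D=1+b+bN_m$. Note that $-g'(0)=\mathrm E[1/(D(D+1))]$. Dividing eq. 5 by $\lambda$ and letting $\lambda\to0$ gives
$$\int_0^1\Delta=H\big(-g'(0)-g(0)^2\big)=H\Big(\operatorname{Var}\frac1D-\mathrm E\frac1{D^2(D+1)}\Big).$$

Let $D'$ be an independent copy of $D$. As $m\to\infty$, the central limit theorem shows that $m^{3/2}(1/D-1/D')$ tends in law to a centered normal variable with variance $2b^{-2}$. By Fatou's lemma, $\liminf m^3\operatorname{Var}(1/D)\ge b^{-2}$.

On the other hand, $m^3\mathrm ED^{-3}\to b^{-3}$. This holds because $D/m\to b$ in probability, $D\ge1$, and $P(N_m<m/2)$ is exponentially small. Since $b>1$, we get $\int\Delta>0$ for all large $m$. Fix such an $m$.

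We have $\Delta(0)=\Delta(1)=0$ and $\Delta'=(\ell-H)w$. Moreover,
$$\ell'(v)=b(1-v)^{-2}\big[1-m(b-1)(1-v)^b\big]$$
changes sign at most once, from negative to positive. So $\Delta$ increases, then decreases, then increases, where a phase may be empty. It is therefore first nonnegative and then nonpositive. The crossing fact gives $\int e^{-\lambda v}\Delta\,dv>0$ for every $\lambda\ge0$.

Also $\Delta'(0)>0$. Otherwise $\ell-H$ would be first nonpositive and then nonnegative, forcing $\Delta\le0$ everywhere.

By eq. 5,
$$\frac{1/g(\lambda)-H-\lambda}{\min\{1,\lambda\}}=\frac{\lambda\int_0^1e^{-\lambda v}\Delta\,dv}{g(\lambda)\min\{1,\lambda\}} .$$
This is continuous and positive on $(0,\infty)$. Its limit at $0$ is $H\int\Delta>0$. Its limit at $\infty$ is $\Delta'(0)>0$, since $\lambda g(\lambda)\to1$ and $\lambda^2\int e^{-\lambda v}\Delta\,dv\to\Delta'(0)$. It is thus bounded below by some $d>0$, which means that
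$$(H+\lambda+d\min\{1,\lambda\})\,g(\lambda)\le1\quad\text{for all }\lambda\ge0 .$$
Under $Q(H,d)$, Lemma 10 gives $\limsup_n\sup_\theta u(\theta)/\epsilon\le1$ and $\liminf_n u^*/\epsilon>2$. ∎

**Proof of Theorem 5.** (a) Let $t\in(0,1)$ be the unique solution of $R(t)=ct$. Every instance classifier has $np_{11}-t\lambda\le R(t)$, with equality exactly for threshold classifiers at $t$. These are therefore the maximizers, and the maximum is $t$. This characterization holds for every $\beta$ and is standard (see Lipton et al., 2014).

By Lemmas 1 and 2,
$$u(\theta)\ge t\,\frac{c+\lambda}{H_n+\lambda}\ge t\min\{1,c/H_n\},\qquad u^*\le t(1+c/H_n).$$
Dividing proves (a).

(b) The lower bound follows from (a) with $c=bm$ and Lemma 1(a).

For the upper bound, take $Q(a,0)$ with $a>bm$. For large $n$, we have $R(\epsilon)=a\epsilon(1-\epsilon)>bm\epsilon$, so $t>\epsilon$. The EUM-optimal classifier thus accepts only $\star$, and $u(\theta)\le a\epsilon/H_n$ by eq. 3. Since $H_n\to H$, Lemma 10(b) bounds its limiting ratio by $a/(a+H)$. Let $a$ decrease to $bm$. ∎

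**Proof of Lemma 6.** We begin with an estimate that is also used later. Suppose the pairs $(s_i,p_i)$ are independent, not necessarily identically distributed. Suppose also that each $s_i$ thresholds $p_i$ at $t$, and that $\sum_i\mathrm E(p_i-t)_+=Bt$. Jensen's inequality gives
$$\mathrm E\frac{\sum_i s_ip_i}{K+B}=\sum_i\mathrm E[s_ip_i]\ \mathrm E\frac1{1+B+K-s_i}\ge\frac{t(B+\mathrm EK)}{1+B+\mathrm EK}\ge\frac{Bt}{B+1}. \tag{7}$$

Let $t$ solve $R(t)=Bt$. By eq. 7 and $m\ge1$, we have $t\le(1+1/b)\tilde u^*$. With $\xi_i=|m/(1+M_i)-1|$,
$$\Big|\frac1{K+b+bM_i}-\frac1{K+B}\Big|\le\frac{\xi_i}{K+B}.$$
Use $p_i\le t+(p_i-t)_+$ and the independence of $p_i$ and $\xi_i$ to get
$$|u(\mathbf s)-\tilde u(\mathbf s)|\le t\,\mathrm E\max_i\xi_i+\frac{R(t)}B\,\mathrm E\xi_1\le2t\,\mathrm E\max_i\xi_i .$$

For every $i$, we have $\xi_i\le2(|M-m|+1)/(1+M)$. Since $M$ is binomial, $\operatorname{Var}M\le m$ and
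$$\mathrm E(1+M)^{-2}\le2\,\mathrm E\frac1{(M+1)(M+2)}\le\frac2{m^2}.$$
By the Cauchy–Schwarz inequality, $\mathrm E\max_i\xi_i\le2\sqrt2(\sqrt m+1)/m\le6/\sqrt m$.

Thus $|u(\mathbf s)-\tilde u(\mathbf s)|\le\eta\tilde u^*$ for every $\mathbf s$, where $\eta=12(1+1/b)/\sqrt m$. The same bound follows for $|u^*-\tilde u^*|$. Finally,
$$\Big|\frac{u(\mathbf s)}{u^*}-\frac{\tilde u(\mathbf s)}{\tilde u^*}\Big|\le\frac{u(\mathbf s)}{u^*}\cdot\frac{|\tilde u^*-u^*|}{\tilde u^*}+\frac{|u(\mathbf s)-\tilde u(\mathbf s)|}{\tilde u^*}\le2\eta.\qquad∎$$

**Proof of Theorem 7.** By Lemma 6, we may work with $\tilde u$. The function $\omega$ is continuous on $[0,\infty]$. It is nonincreasing, since adding an independent variable cannot increase the largest point mass. Also,
$$\mathrm E(N_z-z)_+=zP(N_z=\lfloor z\rfloor)=z\,\omega(z).$$

*The guarantee.* Let $t$ solve $R(t)=Bt$, and put $z=Bt$ and $W=\sum_i(p_i-t)_+$. Every prediction satisfies $\sum_is_ip_i\le t(K+B)+W-z$. By convex order,
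$$\tilde u^*\le t+\mathrm E(W-z)_+/B\le t(1+\omega(z)).$$
Every EUM-optimal classifier thresholds at $t$, so it has $\tilde u\ge Bt/(B+1)$ by eq. 7.

From $R(t)\ge n(\pi-t)$, we get $z\ge bn\pi^2/(1+b\pi)$. This lower bound tends to $\zeta$, because $\pi\to0$ whenever $\zeta$ is finite. The ratio is therefore at least $1/(1+\omega(\zeta))-o(1)$, uniformly in $P$.

*Tightness.* We may assume $\zeta<\infty$. Take $Q(B,0)$. Then $\epsilon/\pi\to1$ and $B\epsilon\to\zeta$. Every instance classifier has $np_{11}\le\epsilon(B+\lambda)$. Using $1-x\le e^{-x}$, for $B>1$ we get
$$\tilde u(\theta)=np_{11}\int_0^1(1-v)^B(1-qv)^{n-1}dv\le\frac{\epsilon(B+\lambda)}{B+\lambda-1}\le\frac{\epsilon B}{B-1}.$$

Let $L\sim\mathrm{Bin}(n,B\epsilon/n)$ be the number of copies of $\star$. A set classifier can predict either those copies or everything, so
$$\frac{\tilde u^*}\epsilon\ge\mathrm E\max\Big\{\frac L{B\epsilon}\cdot\frac B{B+L},\ \frac1{1+b\pi}\Big\}.$$
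If $\zeta>0$, Fatou's lemma bounds the lower limit from below by $\mathrm E\max\{N_\zeta/\zeta,1\}=1+\omega(\zeta)$. If $\zeta=0$, the events $L=0$ and $L=1$ each contribute at least $1-o(1)$, giving $2=1+\omega(0)$. ∎

**Proof of Theorem 8.** Both claims are trivial for $m<1$. For $m\ge1$, Lemma 6 shows that it suffices to prove them for $\tilde u$, with $1/B$ in place of $C/\sqrt m$.

(a) Put $\gamma=k/n$. For $i\le k$, let $\tau_i$ solve eq. 2 with the $i$th term of the sum deleted. Then $\tau_i\le\tau$, and subtracting the two equations gives $B(\tau-\tau_i)\le(p_i-\tau)_+$. Hence
$$(p_i-\tau_i)_+\le(1+1/B)(p_i-\tau)_+ .$$
Since $\tau_i$ is independent of $p_i$, the left side has mean $\mathrm ER(\tau_i)/n\ge\mathrm ER(\tau)/n$. Taking expectations in eq. 2,
$$B\,\mathrm E\tau\ge\Big(\frac{\gamma B}{B+1}+1-\gamma\Big)\mathrm ER(\tau)\ge\frac B{B+1}\,\mathrm ER(\tau). \tag{8}$$

By eq. 2, every prediction satisfies
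$$\sum_is_ip_i\le\tau(K+B)+\sum_{i>k}(p_i-\tau)_+ .$$
A prediction with nonzero score has $K\ge1$, and $\tau$ is independent of $p_i$ for $i>k$. Together with eq. 8, this gives
$$\tilde u^*\le\mathrm E\tau+\frac{(1-\gamma)\,\mathrm ER(\tau)}{B+1}\le(2-\gamma)\,\mathrm E\tau .$$
Conditionally on $x_1,\dots,x_k$, Algorithm 1 meets the assumptions of eq. 7 with $t=\tau$. Its value is thus at least $B\,\mathrm E\tau/(B+1)$, which proves (a).

(b) We may assume $\gamma<1$. Let $\alpha=1/(1-\gamma)$, and take $Q(\alpha B,0)$. Predicting a unique $\star$ alone, and everything when there is no $\star$, shows that
$$\tilde u^*/\epsilon\ge1+\frac{\alpha B}{B+1}-o(1).$$

Consider a $\lfloor\gamma n\rfloor$-local classifier, and fix its random seed. Let $S$ be the set it predicts positive when all instances are $\circ$, and let $j=|S|$. That input contributes at most $\epsilon j/(j+B)$. Inputs with two or more copies of $\star$ contribute at most $(\alpha B\epsilon)^2=o(\epsilon)$.

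With probability at most $\alpha B\epsilon$, there is exactly one $\star$. Its position is then uniform, and the score is at most $1/(K+B)+\epsilon$.

On the all-$\circ$ input, the computation of each $s_i$ reads at most a fraction $\gamma'=(\lfloor\gamma n\rfloor+1)/n$ of the positions. Its output is unchanged unless the $\star$ lands in one of them. So the number $K'$ of members of $S$ still predicted positive satisfies $0\le K'\le j$ and $\mathrm EK'\ge(1-\gamma')j$. By convexity,
$$\mathrm E\frac1{K+B}\le\mathrm E\frac1{K'+B}\le\frac{\gamma'}B+\frac{1-\gamma'}{j+B}.$$

Now $\gamma'\ge\gamma$ and $\gamma'\to\gamma$. Adding the contributions gives
$$\frac{\tilde u}\epsilon\le\alpha\gamma'+\frac{j+\alpha(1-\gamma')B}{j+B}+o(1)\le\alpha\gamma+1+o(1)=\alpha+o(1),$$
uniformly in the classifier and its seed. The ratio $\tilde u/\tilde u^*$ is therefore at most
$$\Big(1+\frac1B\Big)\frac\alpha{1+\alpha}+o(1)=\frac{1+1/B}{2-\gamma}+o(1).\qquad∎$$

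**Proof of Proposition 9.** Here $m=5$ and $R(1/21)=5/21$. By the characterization in the proof of Theorem 5, the optimal population $F_1$ is $2/21$.

For an instance classifier, let $\psi(v)=1-(q+\pi)v+p_{11}v^2$, which is nonnegative on $[0,1]$. Since $2p_{11}\le q+\pi$, we have $-\psi'(v)\ge(q+\pi)(1-v)$. Eq. 4 gives
$$\mathrm EF_1\le\frac{2np_{11}}{q+\pi}\int_0^1(-\psi')\,\psi^{n-1}\,dv\le\frac{2p_{11}}{q+\pi}\le\frac2{21}.$$

Now predict only the certain positives if there are any, and everything otherwise. The first case contributes the expected score of the threshold classifier with $\lambda=np_{11}=1/4$. We have $H=25/(4+e^{-5})<6.24$. By Lemmas 1 and 2, this contribution is at least $0.5/(H+0.25)>0.077$.

By eq. 3 and Jensen's inequality, the second case contributes at least
$$\Big(\frac{399}{400}\Big)^{100}\cdot\frac{2\cdot100/21}{101+99/21}>0.070 .$$
The total exceeds $0.147$. ∎
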